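# Backward uniqueness and finite-time merging for parabolic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a solution of a parabolic obstacle problem can reach another solution in finite time, without any control, in a region where neither touches the obstacle. The answer depends on the dimension. On an interval, with bounded reaction and convection coefficients and Dirichlet or Neumann conditions, it cannot. On a contact-free rectangle the final difference bounds the earlier difference through a Hölder estimate whose constants do not depend on the obstacle. In dimension $d\ge2$ it can. For the heat operator with homogeneous Dirichlet conditions, in any bounded $C^2$ or convex polygonal domain, we construct a smooth time-dependent obstacle and two solutions that touch it only inside a prescribed ball, differ in every open set at each time in $(0,T)$, and coincide from time $T$ on.

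## 1. Introduction

We study the difference of two solutions $y$ and $w$, issued from initial states $y_\circ$ and $w_\circ$, of the same obstacle problem
$$
(\mathcal Py-f,\,v-y)_{L^2}\ge0\quad\text{for all }v\le\psi,\qquad y\le\psi,\qquad \mathcal Gy|_\Gamma=\chi,\qquad t>0. \tag{1.1}
$$
Here $\Omega\subset\mathbb R^d$ is a bounded domain with boundary $\Gamma$, the operator $\mathcal G$ is the Dirichlet or the Neumann trace, and
$$
\mathcal P:=\partial_t-\Delta+1+a(x,t)+b(x,t)\cdot\nabla .
$$

Kröner, Rautenberg, and Rodrigues [10] show that a finite-dimensional feedback can make $w-y$ decay at any exponential rate. They work with Moreau–Yosida approximations, in which the constraint is replaced by the term $k(y_k-\psi)^+$. They note that the difference of two such approximations cannot vanish at one time unless it vanishes at all times [10, Rem. 3.6]. The variational inequality lacks this property, even when no control is applied.

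**Remark 1.1.** Take $\mathcal P=\partial_t-\Delta$, homogeneous Neumann conditions, $f=1$, and $\psi=0$. The solutions $y=0$ and $w=\min\{t-1,0\}$ merge at $t=1$.

In this example the whole domain ends up in contact. One may expect that the obstacle can erase a difference only in this way, by closing up the region that carries it. This leads to the following question.

> Let $w(T)=y(T)$. Must $w$ and $y$ agree at earlier times in a region where both stay off the obstacle up to time $T$?

In such a region $z=w-y$ solves $\mathcal Pz=0$. This alone does not prevent $z(T)=0$, since parabolic equations are null controllable. The obstacle acts on $z$ from outside the region as a control would, but it can only push $z$ towards zero, point by point. The question is whether such a passive action can steer $z$ exactly to zero at a distance.

### 1.1. Main result

The precise statements are Theorem 3.5, Corollary 3.6, and Theorem 5.1.

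**Main Result.** *Let the assumptions of Section 2.1 hold.*

*(i) Let $d=1$, and suppose that $y$ and $w$ do not touch the obstacle in $I\times(0,T)$, where $I$ is an open interval. For $0<s<T$ and compact intervals $I_0,I_1\subset I$ of positive length,*
$$
|w(s)-y(s)|_{L^\infty(I_0)}\le C\,|w(T)-y(T)|_{L^\infty(I_1)}^{\vartheta}\,|w_\circ-y_\circ|_{L^2}^{1-\vartheta}, \tag{1.2}
$$
*with $C$ and $\vartheta\in(0,1)$ independent of $(\psi,f,\chi)$ and of the solutions.*

*(ii) Let $d\ge2$, $\mathcal P=\partial_t-\Delta$, and $f=0$, with homogeneous Dirichlet conditions. For every ball $\omega\subset\Omega$ and every $T>0$, there are a $C^\infty$ obstacle and two solutions that touch it only in $\omega$, agree on no nonempty open set at any time in $(0,T)$, and coincide for $t\ge T$.*

In (i) nothing is assumed about the contact sets outside $I$, and $w-y$ may change sign infinitely often. In (ii) the initial difference can be any prescribed test function outside $\omega$. Both parts concern the uncontrolled problem. The obstacle in (ii) depends on time and is adapted to the pair of solutions. We do not know whether a stationary obstacle can have the same effect.

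### 1.2. Previous literature

Backward uniqueness for parabolic equations with bounded lower-order terms is classical; see Lions and Malgrange [14]. Interpolation inequalities with an observation at one time on a subdomain were proved by Phung and Wang [16] and by Apraiz, Escauriaza, Wang, and Zhang [2]. Among recent works, Kukavica and Xu [11] obtain lower bounds for solutions with potentials in $L^\infty_tL^p_x$, $p>d/2$, or small in the critical space. Zhu [21] treats observability from measurable sets for one-dimensional equations with bounded space-time potentials, and also refers to total positivity.

These results require a bound on the potential. The potential produced by an obstacle is nonnegative but in general unbounded, and that of the $k$th Moreau–Yosida approximation is bounded only by $k$. Theorem 3.1 below needs no upper bound outside $I$. Part (ii) shows that it has no analogue for $d\ge2$. We have not found the question above treated for variational inequalities. Their approximate controllability by additive controls goes back to Díaz [4].

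The proof of (i) uses Sturm's principle (see Angenent [1]), the determinants of Karlin and McGregor [8], and the volume estimates of attractor theory [20]. The idea of combining a Hobby–Rice sign function [7] with variation diminishing comes from the theory of widths of totally positive kernels; see Pinkus [18].

The proof of (ii) follows the iteration of Lebeau and Robbiano [13], with impulses as in Phung, Wang, and Xu [17]. Counterexamples built from infinitely many short stages appear in Miller [15]. Approximating a multiplication by a large potential acting for a short time is standard in multiplicative control [9, 3]. The difficulty here is that every impulse, of either sign, has to be made out of the solution itself, by localized absorption alone.

Section 2 reduces the problem to an equation with absorption. Section 3 proves (i). Section 4 constructs one stage of the iteration, and Section 5 builds the obstacle and proves (ii).

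**Notation.** The norm of a space $X$ is $|\cdot|_X$, and $L^p$, $H^s$ refer to $\Omega$ unless another set is indicated. We write $W(J;X,Y)$ for the space of $v\in L^2(J;X)$ with $\partial_tv\in L^2(J;Y)$. Further, $v^\pm:=\max\{\pm v,0\}$, the indicator function of $E$ is $1_E$, and $\mathbf e_i$ are the coordinate vectors. The constant $C$ may change from line to line. We use freely the comparison principle and the interior estimates for linear parabolic equations [12].

## 2. The difference of two solutions

### 2.1. Assumptions on the data

**Assumption 2.1.** The domain $\Omega$ is bounded and connected, and is either of class $C^2$ or convex polygonal.

**Assumption 2.2.** The coefficients $a,b$ are measurable and bounded, $f\in L^2((0,T);L^2)$, and $\psi\in W((0,T);H^2,L^2)$.

A *solution* of (1.1) is a function $y\in C([0,T];L^2)$ that belongs to $W((\varepsilon,T);H^2,L^2)$ for every $\varepsilon>0$, satisfies the boundary condition, and satisfies almost everywhere
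$$
y\le\psi,\qquad \xi_y:=f-\mathcal Py\ge0,\qquad \xi_y\,(\psi-y)=0. \tag{2.1}
$$
This is the pointwise form of (1.1), and the class contains the solutions considered in [10]. We shall not need an existence theorem.

### 2.2. The obstacle as an absorbing potential

**Lemma 2.3.** *Let $y,w$ solve (1.1). Then $z=w-y$ satisfies*
$$
\mathcal Pz+qz=0,\qquad \mathcal Gz|_\Gamma=0, \tag{2.2}
$$
*for a measurable $q\ge0$ that vanishes on $\{y<\psi,\ w<\psi\}$, with $qz\in L^2(\Omega\times(\varepsilon,T))$ for all $\varepsilon>0$. Moreover, $|z(t)|_{L^2}\le C|z(0)|_{L^2}$, where $C$ depends only on $T$ and the bounds for $a,b$.*

*Proof.* We have $\mathcal Pz=-\xi$ with $\xi:=\xi_w-\xi_y$. By (2.1),
$$
\xi z=\xi_w(\psi-y)+\xi_y(\psi-w)\ge0 .
$$
The weak derivatives $\partial_tz$, $\nabla z$, $\nabla^2z$ vanish almost everywhere on $\{z=0\}$, hence so does $\xi$. Set $q=\xi/z$ on $\{z\neq0\}$ and $q=0$ elsewhere. The last claim follows by testing (2.2) with $z$ and applying Gronwall's lemma. ∎

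### 2.3. Moving subsolutions

Put $\varphi(x):=\big((1-|x|^2)^+\big)^2$, a function of class $C^{1,1}$.

**Lemma 2.4.** *Let $|b|\le\kappa$. Let $\gamma(t)$ and $\rho(t)>0$ be Lipschitz on $[t_0,t_1]$. Suppose that the closed ball with center $\gamma(t)$ and radius $\rho(t)$ lies in $\Omega$, and that $c(\cdot,t)\le\kappa$ on it. Define*
$$
v(x,t):=\mathrm e^{-E(t)}\varphi\Big(\frac{x-\gamma(t)}{\rho(t)}\Big),\qquad
E(t):=\int_{t_0}^t\Big((\kappa+|\dot\gamma|+|\dot\rho|)^2+\frac{(d+1)^2}{\rho^2}+\kappa\Big).
$$
*Then $\partial_tv-\Delta v+b\cdot\nabla v+cv\le0$.*

We call $v$ a *moving bump* and $E(t_1)$ its *cost*.

*Proof.* Let $X=(x-\gamma)/\rho$, $u=1-|X|^2$, and $m=\kappa+|\dot\gamma|+|\dot\rho|$. Where $u>0$, we have $|\nabla\varphi(X)|=4u|X|$ and $\Delta\varphi(X)=8|X|^2-4du$. Therefore
$$
\begin{aligned}
\mathrm e^{E}(\partial_tv-\Delta v+b\cdot\nabla v+cv)
&\le(\kappa-\dot E)u^2+\frac{4mu|X|}{\rho}+\frac{4du-8|X|^2}{\rho^2}\\
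&\le(\kappa+m^2-\dot E)u^2+\frac{4du-4|X|^2}{\rho^2}
=-\frac{\big((d+1)u-2\big)^2}{\rho^2}.\qquad ∎
\end{aligned}
$$

## 3. Backward uniqueness in one space dimension

In this section $\Omega=(0,L)$. We fix an open interval $I\subseteq\Omega$, compact intervals $I_0,I_1\subset I$ of positive length, times $0<s<T$, and $\kappa>0$. All constants depend only on these data.

### 3.1. An estimate that is uniform in the absorption

Consider the equation
$$
\partial_tz-\partial_x^2z+b\,\partial_xz+cz=0,\qquad \mathcal Gz|_\Gamma=0, \tag{3.1}
$$
where $b,c\in L^\infty(\Omega\times(0,T))$ satisfy
$$
|b|\le\kappa,\qquad c\ge0,\qquad c\le\kappa\ \text{ on } I\times(0,T). \tag{3.2}
$$

**Theorem 3.1.** *There are $C>0$ and $\vartheta\in(0,1)$ such that, under (3.2), every solution of (3.1) with $z(0)\in L^2$ satisfies*
$$
|z(s)|_{L^\infty(I_0)}\le C\,|z(T)|_{L^\infty(I_1)}^\vartheta\,|z(0)|_{L^2}^{1-\vartheta}.
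$$

The proof rests on three lemmas. They show that $z$ is within $\mathrm e^{-c_0n^2}$ of a solution with $n$ sign changes, and that such a solution loses in $I$ roughly at most a factor $\mathrm e^{-Cn^2\delta}$ in time $\delta$. For small $\delta$ the second quantity is much larger than the first.

Let $S(t,\tau)$ be the evolution operator of (3.1). It preserves positivity and is a contraction in $L^\infty$. For $t>\tau$ it maps $L^2$ into $H^1\subset C(\overline\Omega)$. Comparison with the case $c=0$ gives
$$
|S(t,\tau)v|_{L^\infty}\le C(t-\tau)^{-1/2}|v|_{L^2}. \tag{3.3}
$$

We say that $v$ has *at most $n$ sign changes* if $\Omega$ can be divided into at most $n+1$ intervals, on each of which $v\ge0$ or $v\le0$. For continuous $v$, this means that $v$ does not take strictly alternating signs at $n+2$ ordered points. The first lemma is a form of the Karlin–McGregor formula.

**Lemma 3.2.** *Let $\phi_1,\dots,\phi_N\in L^2$ be nonnegative and vanish outside disjoint open intervals $J_1<\dots<J_N$, respectively. For $x_1<\dots<x_N$ and $t>\tau$, put*
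$$
W(x,t):=\det\big[(S(t,\tau)\phi_i)(x_j)\big]_{i,j=1}^N .
$$
*Then the following hold.*

*(a) $W\ge0$.*

*(b) If $v_1,\dots,v_N$ are moving bumps with $v_i(\tau)=\phi_i$, whose supports remain ordered with disjoint interiors, then $W(x,t)\ge\prod_iv_i(x_i,t)$.*

*(c) $S(t,\tau)$ does not increase the number of sign changes.*

*Proof.* As a sum of tensor products of solutions, $W$ is a weak solution in $\Omega^N$ of
$$
\partial_tW+\sum_{j=1}^N\big(-\partial_{x_j}^2+b(x_j,t)\partial_{x_j}+c(x_j,t)\big)W=0,
$$
with the boundary condition given by $\mathcal G$. By antisymmetry it vanishes on the faces $x_j=x_{j+1}$ of the simplex $\{0<x_1<\dots<x_N<L\}$. In this simplex its initial value is $\prod_i\phi_i(x_i)\ge0$. The weak maximum principle in the simplex gives (a).

The product $\prod_iv_i(x_i,t)$ is a subsolution with the same initial value. It is supported in the closed simplex and vanishes on its boundary together with its gradient. Comparison gives (b).

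For (c), write $v=\sum_{i=1}^{n+1}\pm\phi_i$ with $\phi_i$ as above. By (a), for any ordered points $x_j$ all minors of $[(S(t,\tau)\phi_i)(x_j)]$ are nonnegative. By Schoenberg's theorem [19], such a matrix does not increase the number of sign changes of a vector. ∎

**Lemma 3.3.** *Let $\sigma:=s/6$, and let $z$ solve (3.1) with $|z(\sigma)|_{L^\infty}\le1$. For every $n\ge1$ there is a solution $u$ of (3.1) on $[\sigma,T]$ that has at most $n$ sign changes at each time and satisfies*
$$
|u(t)-z(t)|_{L^\infty}\le\eta_n:=C_0\,\mathrm e^{-c_0n^2}\quad\text{for } t\in[s/2,T],\qquad c_0:=\frac{\pi^2\sigma}{6L^2}.
$$

*Proof.* Let $\mu_1\ge\mu_2\ge\dots$ be the singular values of the compact operator $S(2\sigma,\sigma)$ on $L^2$, with orthonormal right singular vectors $h_i$. Suppose that $\mu_{n+1}>0$, and let $G(t)$ be the Gram determinant of $S(t,\sigma)h_1,\dots,S(t,\sigma)h_{n+1}$. If $p_0,\dots,p_n$ is an orthonormal basis of their span, the trace formula [20, Ch. V] gives
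$$
\frac12\frac{\mathrm d}{\mathrm dt}\log G=-\sum_{i=0}^n\int_\Omega\big(|p_i'|^2+bp_i'p_i+cp_i^2\big)\le-\frac12\sum_{i=0}^n|p_i'|_{L^2}^2+\frac{(n+1)\kappa^2}{2}.
$$
By Ky Fan's principle, for either boundary condition,
$$
\sum_{i=0}^n|p_i'|_{L^2}^2\ge\sum_{k=0}^n\frac{\pi^2k^2}{L^2}\ge(n+1)\frac{\pi^2n^2}{3L^2}.
$$
Since $G(\sigma)=1$ and $G(2\sigma)\ge\mu_{n+1}^{2(n+1)}$, we obtain $\mu_{n+1}\le\mathrm e^{\kappa^2\sigma/2}\mathrm e^{-c_0n^2}$. This also holds if $\mu_{n+1}=0$.

By the Hobby–Rice theorem [7], there is a function $g$ with values $\pm1$ and at most $n$ sign changes that is orthogonal to $h_1,\dots,h_n$. Set $u(t):=z(t)+S(t,\sigma)g$. As $|z(\sigma)|\le1$, the function $u(\sigma)$ has at most $n$ sign changes. So does $u(t)$, by Lemma 3.2(c). Finally, $|S(2\sigma,\sigma)g|_{L^2}\le\mu_{n+1}\sqrt L$, and (3.3) gives the estimate for $t\ge3\sigma=s/2$. ∎

**Lemma 3.4.** *Let $J\subset I$ be a compact interval of length $r\le1$. Let $0<\tau<t\le T$ and $n\ge1$ satisfy $\sqrt r/n\le t-\tau$. There is a function $\phi$ supported in $J$, with $|\phi|\le1$, such that $S(t,\tau)\phi$ takes alternating signs at $n+2$ points of $I_1$, with modulus at least*
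$$
\Lambda_n:=\exp\Big(-C_1\big(n^2(t-\tau)+n/\sqrt r\big)\Big).
$$

*Proof.* Let $N=2(n+1)$ and $h=\sqrt r/n$. Deform $J$ into $I_1$ during $[\tau,\tau+h]$, moving the endpoints at constant speed, and keep the interval fixed afterwards. It stays in $I$, and its length $\ell$ satisfies
$$
\int_\tau^t\ell^{-2}\le\frac{h}{r|I_1|}+\frac{t-\tau}{|I_1|^2}.
$$
Divide the moving interval into $N$ equal parts, and let $v_1,\dots,v_N$ be the corresponding moving bumps. Each has cost at most
$$
C\big(n^2(t-\tau)+n^2h/r+1/h\big)\le E:=C'\big(n^2(t-\tau)+n/\sqrt r\big).
$$

Let $\phi_i=v_i(\tau)$, let $x_j\in I_1$ be the final centers, and set $M_{ji}=(S(t,\tau)\phi_i)(x_j)$. By Lemma 3.2(b), $\det M\ge\mathrm e^{-NE}$. The entries of $M$ are nonnegative and its row sums are at most $1$, so all its minors have modulus at most $1$.

Let $D_k>0$ be the largest modulus of a $k\times k$ minor. The $N/2$ quotients $D_k/D_{k-1}$, $n+2\le k\le N$, have product $D_N/D_{n+1}\ge\mathrm e^{-NE}$. Hence one of them is at least $\mathrm e^{-2E}$. For this $k$, take a submatrix that realizes $D_k$. By Cramer's rule, the entries of its inverse have modulus at most $\mathrm e^{2E}$.

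Consequently there are coefficients $|\alpha_i|\le N\mathrm e^{2E}$ such that $S(t,\tau)\sum_i\alpha_i\phi_i$ takes the values $1,-1,1,\dots$ at $k\ge n+2$ of the points $x_j$. Take $\phi=N^{-1}\mathrm e^{-2E}\sum_i\alpha_i\phi_i$, and note that $N\le\mathrm e^{2n/\sqrt r}$. ∎

*Proof of Theorem 3.1.* By (3.3), after dividing $z$ by $C|z(0)|_{L^2}$ we may assume that $|z|\le1$ on $\Omega\times[\sigma,T]$.

**A lower bound.** Let $J,\tau,t,n$ be as in Lemma 3.4, with $\tau\ge s/2$, and suppose that $|z(\tau)|\ge m>0$ on $J$. We claim that
$$
|z(t)|_{L^\infty(I_1)}\ge\tfrac m2\Lambda_n-\eta_n. \tag{3.4}
$$
This is trivial if $\eta_n>m/2$. Otherwise take $u$ from Lemma 3.3 and $\phi$ from Lemma 3.4. Since $|u(\tau)|\ge m/2$ on $J$, the function $u(\tau)+\frac m2\phi$ has at most $n$ sign changes. So does $u(t)+\frac m2S(t,\tau)\phi$. Hence $|u(t)|\ge\frac m2\Lambda_n$ at one of the $n+2$ points of Lemma 3.4, which proves (3.4).

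**Choice of the interval $J$.** Fix an integer $P\ge1$ so large that $\delta:=(T-s)/P$ satisfies $2C_1\delta\le c_0/4$. Then fix $\varepsilon_0>0$ with
$$
4\varepsilon_0\le\min\{1,\ \delta,\ s/2,\ \operatorname{dist}(I_0\cup I_1,\partial I)\}.
$$
Suppose that
$$
|z(x_0,t_0)|\ge\mathrm e^{-A},\qquad A\ge1,\quad x_0\in I_0\cup I_1,\quad t_0\in[s,T-\delta]. \tag{3.5}
$$
Let $\rho=\varepsilon_0/A$, and attach to a point $(x,t)$ the cylinder $[x-\rho,x+\rho]\times[t-\rho^2,t]$. Starting at $(x_0,t_0)$, move to a point of the current cylinder where $|z|$ is more than twice as large, for as long as there is one. Since $|z|\le1$, this stops after fewer than $2A$ moves. All the cylinders therefore lie in $I\times[t_0-3\varepsilon_0,t_0]$.

At the final point $(x_*,\tau)$ we have $m_*:=|z(x_*,\tau)|\ge\mathrm e^{-A}$, and $|z|\le2m_*$ on its cylinder. There the coefficients are bounded by $\kappa$. The interior gradient estimate thus gives $|\partial_xz(x,\tau)|\le Cm_*/\rho$ for $|x-x_*|\le\rho/2$. Hence $|z(\tau)|\ge\frac12\mathrm e^{-A}$ on an interval $J\subset I$ of length $r=c_2/A$, where $c_2\in(0,1]$ is a constant.

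**One time step.** Apply (3.4) with $t=t_0+\delta$, $m=\frac12\mathrm e^{-A}$, and $n=\lceil K\sqrt A\rceil$, where $K$ is a large constant. We have $\delta\le t-\tau\le2\delta$ and $\sqrt r/n\le1/K\le\delta$. Also $A\le n^2/K^2$ and $n/\sqrt r\le n^2/(K\sqrt{c_2})$. Since $n\ge K$, for $K$ large we get
$$
\tfrac m2\Lambda_n\ge\tfrac14\exp\Big(-n^2\Big(\frac1{K^2}+\frac{c_0}4+\frac{C_1}{K\sqrt{c_2}}\Big)\Big)\ge\tfrac14\mathrm e^{-c_0n^2/2}\ge2\eta_n .
$$
Thus (3.5) implies
$$
|z(t_0+\delta)|_{L^\infty(I_1)}\ge\tfrac18\mathrm e^{-c_0n^2/2}\ge\mathrm e^{-K_1A}
$$
for a constant $K_1>1$.

**Conclusion.** We may assume that $z(s)\not\equiv0$ on $I_0$. Start with $A=1-\log|z(s)|_{L^\infty(I_0)}$ and repeat the step $P$ times. This gives $|z(T)|_{L^\infty(I_1)}\ge\exp(-K_1^PA)$, that is,
$$
|z(s)|_{L^\infty(I_0)}\le\mathrm e\,|z(T)|_{L^\infty(I_1)}^{\vartheta},\qquad\vartheta=K_1^{-P}.
$$
Undoing the normalization proves the theorem. ∎

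### 3.2. Application to the variational inequality

**Theorem 3.5.** *Let $\Omega=(0,L)$, and let Assumption 2.2 hold with $|a|,|b|\le\kappa$. If two solutions of (1.1) satisfy $y<\psi$ and $w<\psi$ on $I\times(0,T)$, then (1.2) holds. The constants $C,\vartheta$ depend only on $L,\kappa,I,I_0,I_1,s,T$.*

*Proof.* Take $z$ and $q$ from Lemma 2.3, and put $q_k=\min\{q,k\}$. Let $z_k$ solve $\mathcal Pz_k+q_kz_k=0$ on $(s/2,T)$, with $\mathcal Gz_k|_\Gamma=0$ and $z_k(s/2)=z(s/2)$.

By comparison $|z-z_k|\le v_k$, where $\mathcal Pv_k=(q-q_k)|z|$ with zero initial and boundary data. This source tends to zero in $L^2(\Omega\times(s/2,T))$ by dominated convergence. Hence $v_k\to0$ in $W((s/2,T);H^2,L^2)$, and so uniformly.

The function $\mathrm e^{-\kappa t}z_k$ solves (3.1) with $c=1+a+\kappa+q_k$. Condition (3.2) holds with $2\kappa+1$ in place of $\kappa$. Apply Theorem 3.1 on $(s/2,T)$, let $k\to\infty$, and use $|z(s/2)|_{L^2}\le C|z(0)|_{L^2}$. ∎

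The contact-free region may also move. In one dimension, a difference can therefore be erased only where every contact-free path to the final time is cut off.

**Corollary 3.6.** *Let $\Omega=(0,L)$, let Assumption 2.2 hold, and let $y,w$ solve (1.1). Let $0<s<T$, and let $\gamma\colon[s,T]\to\Omega$ be continuous, with $\max\{y,w\}<\psi$ at every point $(\gamma(t),t)$. If $w(T)=y(T)$ near $\gamma(T)$, then $w(s)=y(s)$ near $\gamma(s)$.*

*Proof.* The functions $y,w,\psi$ are continuous for $t>0$. By compactness there are $\varepsilon>0$, times $s=t_0<\dots<t_m=T$, and open intervals $I^k\supset\gamma([t_{k-1},t_k])$ such that neither solution touches the obstacle in $I^k\times(t_{k-1}-\varepsilon,t_k)$. By Theorem 3.5, if $w-y$ vanishes near $\gamma(t_k)$ at time $t_k$, then it vanishes on $I^k$ at time $t_{k-1}$. Proceed backwards from $k=m$. ∎

## 4. Steering a parabolic equation by localized absorption

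From now on $d\ge2$, Assumption 2.1 holds, and all equations carry homogeneous Dirichlet conditions on $\Gamma$. Let $B_r$ and $B_r^\pm$ be the open balls of radius $r$ centered at $0$ and at $\pm10\,\mathbf e_2$. In this section we assume $\overline B_{25}\subset\Omega$, and constants depend only on $\Omega$.

The balls $B_4^+$ and $B_4^-$ will hold a positive and a negative reserve. At each stage these are led through two interlaced combs into $B_1$. There they are trimmed so as to cancel the low modes of the rest of the solution in
$$
D:=\Omega\setminus\big(\overline{B_4^+}\cup\overline{B_4^-}\big).
$$
The combs are the reason for the restriction $d\ge2$.

### 4.1. A one-sided spectral inequality

Let $\Delta_D$ be the Dirichlet Laplacian in $D$. Let $\mathcal E_\nu$ be the span of the eigenfunctions of $-\Delta_D$ with eigenvalue at most $\nu^2$.

The domain $D$ is Lipschitz and locally star-shaped [2, Rem. 4 and Thm. 8], and it contains $B_4$. By [2, Thms. 3 and 5], for every $m>0$ there is $N$ such that
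$$
|p|_{L^2(D)}\le N\mathrm e^{N\nu}|p|_{L^1(E)} \tag{4.1}
$$
for all $\nu>0$, all $p\in\mathcal E_\nu$, and all measurable $E\subset B_1$ with $|E|\ge m$.

For $h>0$ define
$$
F^\pm:=\{x\in B_1:\ |x_1-kh|<h/8\ \text{ for some } k\in\mathbb Z \text{ with } (-1)^k=\pm1\}.
$$
Let $F:=F^+\cup F^-$, and let $\varsigma:=\pm1$ on $F^\pm$.

**Lemma 4.1.** *There are $c_*,C>0$ such that, for every integer $\nu\ge1$ and $h=c_*/\nu$,*
$$
\int_F(\varsigma p)^+\,\mathrm dx\ge\mathrm e^{-C\nu}|p|_{L^2(D)}\qquad\text{for all } p\in\mathcal E_\nu .
$$

*Proof.* Let $|p|_{L^2(D)}=1$. The function $\cosh(s\sqrt{-\Delta_D})\,p$ is harmonic in $(x,s)\in D\times\mathbb R$. Interior estimates for harmonic functions give $|\partial_{x_1}^np|\le(C_2n)^n\mathrm e^\nu$ on $B_1$, for all $n\ge1$.

Put $n=K\nu$, with an integer $K$ to be chosen, and $h=c_1/n$ with $c_1=\min\{1/2,\,1/(\mathrm eC_2)\}$. For $x\in F':=F\cap B_{1/2}$, the points $x^k:=x+kh\mathbf e_1$, $0\le k\le n$, lie in $F$, and $\varsigma$ alternates along them. So $\sum_k\binom nk(\varsigma p)(x^k)$ is, up to sign, an $n$th finite difference of $p$. Its modulus is at most $h^n(C_2n)^n\mathrm e^\nu\le\mathrm e^{\nu-n}$. Using $|v|=2v^+-v$, we find
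$$
|p(x)|\le\sum_{k=0}^n\binom nk|p(x^k)|\le2\sum_{k=0}^n\binom nk(\varsigma p)^+(x^k)+\mathrm e^{\nu-n}.
$$
The measure of $F'$ is bounded below uniformly for $h\le1/2$. Integrating over $F'$ and using (4.1), we get
$$
N^{-1}\mathrm e^{-N\nu}\le2^{n+1}\int_F(\varsigma p)^+\,\mathrm dx+|B_{1/2}|\,\mathrm e^{(1-K)\nu},
$$
with $N$ independent of $K$. For $K$ large, the last term is at most half of the left-hand side for all $\nu\ge1$. The claim follows with $c_*=c_1/K$. ∎

### 4.2. One stage of the iteration

Set
$$
\varepsilon_j:=\mathrm e^{-j^4},\qquad \tau_*:=(d+1)^{-2}\log2,\qquad\varphi_\pm:=\varphi(\cdot\mp10\,\mathbf e_2).
$$
The states that consist of two reserves and a small remainder form the set
$$
\mathcal C_j:=\big\{r_+-r_-+v:\ \ \varphi_\pm\le r_\pm\le2\cdot1_{B_4^\pm},\ \ |v|_{L^2}\le\varepsilon_j^{1/4}\big\}.
$$
Fix a smooth, odd, nondecreasing function $\beta$ with $\beta=0$ on $[-1,1]$ and $\beta(s)=s-2$ for $s\ge3$. The vanishing of $\beta$ near $0$ will make the obstacle smooth.

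**Theorem 4.2.** *There are $j_0$ and constants $C_k$, $k\ge0$, with the following property. Let $j\ge j_0$, $\tau\in[j^{-2},\tau_*]$, $T_j:=2\tau+\varepsilon_j^6$, and $z_\circ\in\mathcal C_j$. Then there is a nonnegative $q\in C_c^\infty(B_{22}\times(0,T_j))$, with $|q|_{C^k}\le\mathrm e^{C_kj^4}$ for all $k$, such that the solution of*
$$
\partial_tz-\Delta z+q\,\varepsilon_j^8\,\beta(\varepsilon_j^{-8}z)=0,\qquad z(0)=z_\circ, \tag{4.2}
$$
*satisfies $z(T_j)\in\varepsilon_j^{1/2}\,\mathcal C_{j+1}$.*

*Proof.* Write $\varepsilon=\varepsilon_j$, $\nu=j^3$, $h=c_*/\nu$, and $z_\circ=r_+-r_-+v$. All inequalities below are meant for large $j$. In particular, $h\le\tau/2$.

We first construct a potential $\bar q\ge0$ for the linear equation $\partial_tz-\Delta z+\bar qz=0$. It equals $q_1(x)$, $q_2(x)$, $q_3(x)$ on consecutive time intervals of lengths $\tau$, $\varepsilon^6$, $\tau$. Let $z_1,z_2,z_3$ be the states at the ends of these intervals.

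For every bounded $q(x)\ge0$, domination by the heat kernel and the spectral theorem give
$$
|\mathrm e^{\tau(\Delta-q)}|_{L^2\to L^\infty}\le Cj^{d/2},\qquad
|\mathrm e^{\tau(\Delta-q)}|_{L^2\to H_0^1}+|\mathrm e^{\tau(\Delta-q)}|_{H^{-1}\to L^2}\le Cj, \tag{4.3}
$$
with $C$ independent of $q$.

**Filling the combs.** Let $\Sigma^\pm$ be the segment from $0$ to $\pm10\,\mathbf e_2$, and put
$$
G^\pm:=B_4^\pm\cup\{x:\ \operatorname{dist}(x,\Sigma^\pm)<2,\ \ |x_1-kh|<h/4\ \text{ for some } k \text{ with } (-1)^k=\pm1\}.
$$
Then $F^\pm\subset G^\pm\subset B_{14}$ and $\operatorname{dist}(G^+,G^-)\ge h/2$. Take
$$
q_1:=\varepsilon^{-2}\,1_{B_{20}\setminus(G^+\cup G^-)},\qquad u_\pm(t):=\mathrm e^{t(\Delta-q_1)}r_\pm .
$$

Choose smooth functions $0\le\zeta_\pm\le1$, equal to $1$ on $G^\pm$, supported within distance $h/4$ of $G^\pm$, and with $|\Delta\zeta_\pm|\le Ch^{-2}\le\varepsilon^{-1}$. Since $q_1=\varepsilon^{-2}$ wherever $\Delta\zeta_\pm\ne0$, the function $\zeta_\pm+\varepsilon$ is a stationary supersolution. Hence
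$$
0\le u_\pm\le2(\zeta_\pm+\varepsilon). \tag{4.4}
$$

For a lower bound we use Lemma 2.4, with $\kappa=0$, inside $G^\pm$. Translating the bump $\varphi_\pm$ at constant speed to any point of $B_2^\pm$ shows that $u_\pm(t)\ge\mathrm e^{-C/\tau}$ on $B_2^\pm$ for $t\in[\tau/2,\tau]$.

Next let $x\in F^\pm$. During $[\tau-h,\tau]$, translate a bump of radius $h/8$ from $x\pm10\,\mathbf e_2$ to $x$. It starts in $B_2^\pm$, stays in $G^\pm$, and has cost at most $C/h$. So $u_\pm(x,\tau)\ge\mathrm e^{-C/\tau-C/h}\ge\mathrm e^{-Cj^3}$.

The contribution of $v$ to $z_1$ is at most $\varepsilon^{1/4}$ in $L^2$, and at most $Cj^{d/2}\varepsilon^{1/4}$ in $L^\infty$. Together with (4.3) and (4.4), this yields
$$
\pm z_1\ge\mathrm e^{-Cj^3}\ \text{ on } F^\pm\cup B_1^\pm,\qquad
|z_1|_{L^2(\Omega\setminus B_{20})}\le2\varepsilon^{1/4},\qquad
|z_1|_{L^\infty}\le3,\qquad|z_1|_{H^1}\le Cj. \tag{4.5}
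$$

**Cancelling the low modes.** Let $\Pi$ be the orthogonal projection of $L^2(D)$ onto $\mathcal E_\nu$. The set
$$
\mathcal K:=\{\Pi(\theta_1z_11_F):\ \theta_1\colon F\to[0,1]\text{ measurable}\}\subset\mathcal E_\nu
$$
is convex and compact. By (4.5) and Lemma 4.1, its support function at $p\in\mathcal E_\nu$ is
$$
\int_F(z_1p)^+\,\mathrm dx\ge\mathrm e^{-Cj^3}|p|_{L^2(D)}.
$$
So $\mathcal K$ contains the centered ball of radius $\mathrm e^{-Cj^3}\ge2\varepsilon^{1/4}$. By (4.5) again, we can choose $\theta_1$ such that
$$
g:=\theta_1z_11_F+z_11_{\Omega\setminus B_{20}}\qquad\text{satisfies}\qquad\Pi g=0 .
$$

Define $\theta\colon\mathbb R^d\to[0,1]$ by $\theta=\theta_1$ on $F$, $\theta=2\varepsilon^{1/2}\varphi_\pm/|z_1|$ on $B_1^\pm$, $\theta=1$ outside $B_{20}$, and $\theta=0$ elsewhere. Then
$$
\theta z_1=g+2\varepsilon^{1/2}(\varphi_+-\varphi_-). \tag{4.6}
$$
With a standard mollifier $m_\varepsilon$ of radius $\varepsilon$, put
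$$
\theta_\varepsilon:=\varepsilon+(1-\varepsilon)\,\theta*m_\varepsilon,\qquad q_2:=-\varepsilon^{-6}\log\theta_\varepsilon\ge0 .
$$
The potential $q_2$ is supported in $B_{21}$.

For $0\le t\le\varepsilon^6$, let $\tilde z(t):=\mathrm e^{-tq_2}z_1$. Since $|\nabla\log\theta_\varepsilon|\le C\varepsilon^{-2}$, we have $|\nabla\tilde z(t)|_{L^2}\le C\varepsilon^{-2}$. The difference $\mathrm e^{t(\Delta-q_2)}z_1-\tilde z(t)$ solves the linear equation with source $\Delta\tilde z$ and zero initial value. The energy estimate gives
$$
|z_2-\theta_\varepsilon z_1|_{L^2}^2\le\int_0^{\varepsilon^6}|\nabla\tilde z|_{L^2}^2\,\mathrm dt\le C\varepsilon^2 .
$$
For $p\in H_0^1$, moving the convolution onto $z_1p$ gives
$$
|((\theta_\varepsilon-\theta)z_1,p)_{L^2}|\le C\varepsilon|z_1p|_{W^{1,1}}\le Cj\varepsilon|p|_{H^1}.
$$
Therefore
$$
|z_2-\theta z_1|_{H^{-1}}\le Cj\varepsilon. \tag{4.7}
$$

**Dissipation.** We enclose the reserves by taking
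$$
q_3:=\varepsilon^{-2}\big(1_{B_4^+\setminus B_3^+}+1_{B_4^-\setminus B_3^-}\big),\qquad S(t):=\mathrm e^{t(\Delta-q_3)} .
$$
Lemma 2.4, applied to a bump at rest, and $\tau\le\tau_*$ give $S(\tau)\varphi_\pm\ge\frac12\varphi_\pm$. If $\zeta$ is a fixed cutoff, equal to $1$ on $B_3^\pm$ and supported in $B_4^\pm$, then $\zeta+C\varepsilon^2$ is a supersolution. Hence
$$
\tfrac12\varphi_\pm\le S(\tau)\varphi_\pm\le1,\qquad S(\tau)\varphi_\pm\le C\varepsilon^2\ \text{ outside } B_4^\pm. \tag{4.8}
$$

To compare $S(t)g$ with $\mathrm e^{t\Delta_D}g$, we use a barrier for each of the two balls. The function $\phi(x):=1-(4/|x\mp10\,\mathbf e_2|)^d$ is superharmonic away from its pole. For small $\eta>0$, put $\Phi:=H(\phi)$, where
$$
H(s):=\eta+s\quad(s\ge0),\qquad H(s):=\frac\eta2+\frac{((s+\eta)^+)^2}{2\eta}\quad(s\le0).
$$
Then $\Phi\in C^{1,1}$ is constant near the pole, $\Phi\ge\eta/2$, and
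$$
-\Delta\Phi\ge-C\eta^{-1}1_{\{-\eta<\phi<0\}}.
$$
The layer $\{-\eta<\phi<0\}$ lies in $B_4^\pm\setminus B_3^\pm$, where $q_3\Phi\ge\varepsilon^{-2}\eta/2$. So $\Phi$ is a supersolution when $\eta$ is a sufficiently large constant multiple of $\varepsilon$.

We have $|g|\le3$, and $\Phi\ge1/2$ on the support of $g$. Thus $|S(t)g|\le6\Phi$. In particular, $|S(t)g|\le6\eta$ on both balls $\overline{B_4^\pm}$. The maximum principle in $D$ then gives $|S(t)g-\mathrm e^{t\Delta_D}g|\le6\eta$ in $D$. As $\Pi g=0$ and $\nu^2\tau\ge j^4$,
$$
|S(\tau)g|_{L^2}\le C\eta+C\mathrm e^{-\nu^2\tau}\le C\varepsilon. \tag{4.9}
$$

Let $r_\pm':=2\cdot1_{B_4^\pm}S(\tau)\varphi_\pm$. From (4.3) and (4.6)–(4.9),
$$
\varphi_\pm\le r'_\pm\le2\cdot1_{B_4^\pm},\qquad|z_3-\varepsilon^{1/2}(r_+'-r_-')|_{L^2}\le Cj^2\varepsilon. \tag{4.10}
$$

**Regularization.** Extended by zero, $\bar q$ is supported in $\overline B_{21}\times[0,T_j]$ and bounded by $\varepsilon^{-7}$. Its total variation in $\mathbb R^{d+1}$ is at most $\varepsilon^{-8}$. For $q_1$, note that $G^\pm$ is a union of at most $C/h$ convex subsets of $B_{14}$, so its perimeter is at most $C/h$.

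Set $\bar q$ to zero at times within $2\varepsilon^N$ of $0$ and $T_j$, and mollify in $(x,t)$ at scale $\varepsilon^N$. If $N=N(d)$ is large, the result $q\in C_c^\infty(B_{22}\times(0,T_j))$ satisfies
$$
0\le q\le\varepsilon^{-7},\qquad|q|_{C^k}\le\mathrm e^{C_kj^4},\qquad|q-\bar q|_{L^{d+1}(\mathbb R^{d+1})}\le\varepsilon .
$$

Let $\bar z$ be the linear solution constructed above. The energy estimate gives $|\bar z|_{L^2((0,T_j);H^1)}\le C$. Let $z$ solve (4.2), whose nonlinearity is globally Lipschitz. Then
$$
(\partial_t-\Delta+q)(z-\bar z)=q\big(z-\varepsilon^8\beta(\varepsilon^{-8}z)\big)+(\bar q-q)\bar z .
$$
The first term on the right is bounded by $3\varepsilon$. By the Hölder and Sobolev inequalities, the second has norm at most $C\varepsilon$ in $L^1((0,T_j);L^2)$. Hence $|z(T_j)-z_3|_{L^2}\le C\varepsilon$.

Since $Cj^2\varepsilon_j\le\varepsilon_j^{1/2}\varepsilon_{j+1}^{1/4}$ for large $j$, the theorem follows from (4.10). ∎

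## 5. Merging of solutions of the variational inequality

We now concatenate the stages and realize the absorption as the reaction of an obstacle.

**Theorem 5.1.** *Let $d\ge2$ and let Assumption 2.1 hold. Consider (1.1) with $a=-1$, $b=0$, $f=0$, and homogeneous Dirichlet conditions. Let $\omega\subset\Omega$ be an open ball, $T>0$, and $v_\circ\in C_c^\infty(\Omega)$.*

*Then there are an obstacle $\psi\in C^\infty(\overline\Omega\times[0,\infty))$, equal to a positive constant for $x\notin\omega$, and two solutions $y,w$ on $[0,\infty)$ such that:*

*(a) $y(0)=0$, $w(0)\in C_c^\infty(\Omega)$, and $w(0)=v_\circ$ outside $\omega$;*

*(b) $y<\psi$ and $w<\psi$ on $(\Omega\setminus\omega)\times[0,\infty)$;*

*(c) for $0<t<T$, the function $w(t)-y(t)$ vanishes identically on no nonempty open subset of $\Omega$;*

*(d) $w(t)=y(t)$ for $t\ge T$.*

*Proof.* After a translation and a parabolic rescaling, we may assume that $\overline B_{25}\subset\omega$.

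**The difference.** Enlarge $j_0$ so that $j_0^{-2}<\tau_*$ and $\sum_{j\ge j_0}(2j^{-2}+\varepsilon_j^6)\le T$. By increasing finitely many of the numbers $j^{-2}$, choose $\tau_j\in[j^{-2},\tau_*]$ such that the lengths $T_j=2\tau_j+\varepsilon_j^6$ add up to $T$. Let $t_{j_0}=0$ and $t_{j+1}=t_j+T_j$.

Take $r_\pm\in C_c^\infty(B_4^\pm)$ with $\varphi_\pm\le r_\pm\le1$. Choose $R_{j_0}>0$ so large that
$$
w_\circ:=v_\circ+R_{j_0}(r_+-r_-)\in R_{j_0}\mathcal C_{j_0}.
$$
Set $R_{j+1}:=\varepsilon_j^{1/2}R_j$ and $\delta_j:=\varepsilon_j^8R_j$. Apply Theorem 4.2 successively to $z(t_j)/R_j$. We obtain nonnegative $q_j\in C_c^\infty(B_{22}\times(t_j,t_{j+1}))$ and a function $z$ on $[0,T)$ with
$$
\partial_tz-\Delta z+\xi=0,\qquad \xi:=q_j\,\delta_j\,\beta(z/\delta_j)\ \text{ on }[t_j,t_{j+1}],\qquad z(0)=w_\circ, \tag{5.1}
$$
and $z(t_j)\in R_j\mathcal C_j$. The potential $\xi/z$ is nonnegative, and it is bounded on $[0,t]$ for every $t<T$. Hence $|z(t)|_{L^2}\le CR_j$ for $t\ge t_j$, where
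$$
R_j\le C\mathrm e^{-j^5/20}. \tag{5.2}
$$

**Smoothness at time $T$.** Let $j\ge j_0+2$. Domination by the heat kernel, starting at time $t_{j-2}$, shows that $Z:=z/R_j$ satisfies $|Z|\le\mathrm e^{Cj^4}$ on $[t_{j-1},t_{j+1}]$. There $Z$ solves a semilinear heat equation whose nonlinearity is smooth in $(x,t,Z)$. On the range of $Z$, its derivatives up to order $k$ are bounded by $\mathrm e^{C_kj^4}$.

Iterated interior $W^{2,1}_p$ and Schauder estimates give bounds that are polynomial in these quantities and in $T_{j-1}^{-1}\le j^2$. With new constants,
$$
|z|_{C^k(\overline B_{24}\times[t_j,t_{j+1}])}\le R_j\,\mathrm e^{C_kj^4}. \tag{5.3}
$$

Let $\delta(t)$ be smooth on $[0,T)$ and decrease from $\delta_j$ to $\delta_{j+1}$ on $[t_j,t_{j+1}]$, following a fixed rescaled smooth step. Let $\Theta$ be a smooth function with $\Theta(s)\ge s^+$, and with equality for $|s|\ge1$. Put
$$
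g:=\delta\,\Theta(z/\delta)\ \ge\ z^+ .
$$
The functions $\beta^\pm$ are smooth, because $\beta$ vanishes near $0$. Also $\delta_{j+1}\ge R_j\mathrm e^{-Cj^4}$. So $\xi^+$, $\xi^-$, and $g$ satisfy bounds of the form (5.3).

By (5.2), all their derivatives tend to zero as $t\uparrow T$. Extended by zero for $t\ge T$, the three functions are therefore of class $C^\infty$ on $B_{24}\times[0,\infty)$. Moreover, $\xi^\pm$ vanish outside $B_{22}$ and near $t=0$.

**The obstacle.** Define $y$ and $w$ by
$$
\partial_ty-\Delta y=-\xi^-,\quad y(0)=0,\qquad\qquad\partial_tw-\Delta w=-\xi^+,\quad w(0)=w_\circ .
$$
They are bounded, smooth in $\Omega\times[0,\infty)$, and belong to $W((0,t);H^2,L^2)$ for all $t>0$. By (5.1), $w-y=z$ on $[0,T)$. Since $z(t)\to0$ as $t\uparrow T$, both (a) and (d) hold.

Take $M>\sup(|y|+|w|)$, and $\zeta\in C_c^\infty(B_{24})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{22}$. Set
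$$
\psi:=\zeta\,(y+g)+(1-\zeta)M .
$$
This obstacle is smooth and equals $M$ outside $\omega$, which gives (b). Since $y+g\ge\max\{y,w\}$, we have $y,w\le\psi$.

It remains to check complementarity. Let $t\in[t_j,t_{j+1}]$.

- Where $\xi^+>0$, we have $\zeta=1$ and $z>\delta_j\ge\delta(t)$. So $g=z$ and $\psi=w$.
- Where $\xi^->0$, we have $\zeta=1$ and $z<-\delta(t)$. So $g=0$ and $\psi=y$.

Thus $y$ and $w$ satisfy (2.1), with $\xi_y=\xi^-$ and $\xi_w=\xi^+$.

**The solutions differ before time $T$.** Let $0<t<T$. On $\Omega\times(0,t]$ we have $|\partial_tz-\Delta z|\le C_t|z|$. For solutions of such an inequality, the two-sphere one-cylinder estimate [5, Thm. 2(2)] and a chain of balls show that if $z(t)$ vanishes on a nonempty open set, then it vanishes on $\Omega$.

In that case $z(t_j)=0$ for all large $j$. This is impossible, because every element of $\mathcal C_j$ has $L^2$ norm at least $|\varphi_+|_{L^2}-\varepsilon_j^{1/4}$, which is positive for large $j$. This proves (c). ∎

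**Remark 5.2.** In linear terms, (5.1) exhibits a smooth potential $\xi/z\ge0$ on $\Omega\times[0,T)$, vanishing outside $\omega$, that drives a nontrivial solution of the heat equation to zero at time $T$. Cutting it off shortly before $T$ gives bounded potentials for which $z(s)$ is unchanged and $z(T)$ is arbitrarily small. So Theorem 3.1 fails for every $d\ge2$.

**Remark 5.3.** Two features of the example cannot be removed. First, the initial difference must change sign. Otherwise $z$ keeps one sign, and the strong maximum principle makes (b), (c), and (d) incompatible. Second, the example cannot be placed in $\Omega=\mathbb R^d$. A bounded solution of the heat equation in the exterior of a ball that vanishes at time $T$ vanishes identically there [6].

## References

1. S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.*, 390:79–96, 1988.
2. J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.*, 16:2433–2475, 2014. Numbering as in arXiv:1202.4876.
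3. P. Cannarsa, G. Floridia, and A. Y. Khapalov. Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign. *J. Math. Pures Appl.*, 108:425–458, 2017.
4. J. I. Díaz. Sur la contrôlabilité approchée des inéquations variationnelles et d'autres problèmes paraboliques non linéaires. *C. R. Acad. Sci. Paris Sér. I Math.*, 312:519–522, 1991.
5. L. Escauriaza, F. J. Fernández, and S. Vessella. Doubling properties of caloric functions. *Appl. Anal.*, 85:205–223, 2006. Numbering as in arXiv:math/0611462.
6. L. Escauriaza, G. Seregin, and V. Šverák. Backward uniqueness for parabolic equations. *Arch. Ration. Mech. Anal.*, 169:147–157, 2003.
7. C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16:665–670, 1965.
8. S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9:1141–1164, 1959.
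9. A. Y. Khapalov. *Controllability of Partial Differential Equations Governed by Multiplicative Controls*. Lecture Notes in Math. 1995. Springer, 2010.
10. A. Kröner, C. N. Rautenberg, and S. S. Rodrigues. Existence, uniqueness, and stabilization results for parabolic variational inequalities. *ESAIM Control Optim. Calc. Var.*, 29:37, 2023. Numbering as in arXiv:2104.01413.
11. I. Kukavica and Q. Xu. Quantitative decay for linear parabolic equations. arXiv:2609.30630, 2026.
12. O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. *Linear and Quasilinear Equations of Parabolic Type*. Amer. Math. Soc., 1968.
13. G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations*, 20:335–356, 1995.
14. J.-L. Lions and B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.*, 8:277–286, 1960.
15. K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Ration. Mech. Anal.*, 54:105–117, 1974.
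16. K. D. Phung and G. Wang. Quantitative unique continuation for the semilinear heat equation in a convex domain. *J. Funct. Anal.*, 259:1230–1247, 2010.
17. K. D. Phung, G. Wang, and Y. Xu. Impulse output rapid stabilization for heat equations. *J. Differential Equations*, 263:5012–5041, 2017.
18. A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
19. I. J. Schoenberg. Über variationsvermindernde lineare Transformationen. *Math. Z.*, 32:321–328, 1930.
20. R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer, 2nd edition, 1997.
21. X. Zhu. Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704, 2026.
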